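# MEMORY VERSUS NONMONOTONICITY: COMPLEXITY OF MULTIOBJECTIVE LINE SEARCH METHODS IN NARROW CURVED VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone memory gradient methods combine the reuse of past directions with a relaxed line search. We study what each device can achieve when possibly nonconvex objectives share a regular valley of stiffness $\kappa$ and the tolerance for Pareto criticality is fixed. We construct a memory gradient method that, given $\kappa$ and bounds on the data, stops after $O(\log^7\kappa)$ iterations in an analytic valley, even if every step must decrease every objective. Steepest descent cannot do this. On some convex problems with a flat valley and $O(\kappa^{1/7})$ objectives, it needs $\Omega(\kappa^{1/7})$ iterations for all stepsizes that keep it in the initial level set. For a $C^r$ valley and the Zhang–Hager rule with parameter $\delta\in[0,1]$, the new method needs $O(\Psi\log^8\kappa)$ iterations, where $\Psi=\kappa^{1/(2r)}+((1-\delta)\kappa)^{1/(2r-1)}$. In high dimension, $\Omega(\Psi)$ iterations are necessary for every method that obeys this rule with sufficient decrease and generates its steps from the gradients and Hessians at its iterates.

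**Keywords.** Iteration complexity; Memory gradient direction; Multiobjective optimization; Narrow curved valley; Nonmonotone line search.

## 1. INTRODUCTION

Descent methods for multiobjective optimization improve all objectives together and require no weights from the user. Their basic tool is the steepest common descent direction $v(x)$ of Fliege and Svaiter [1]. Conjugate gradient and Newton versions can be found in [2, 3]. Building on the scalar method of [4], Chen, Yang and Zhao [5] introduced the memory gradient iteration

$$x^{k+1}=x^k+\rho_kd^k,\qquad d^k=\gamma_kv(x^k)+\sum_{j=1}^{\min\{N,k\}}\alpha_{kj}d^{k-j}.\tag{1.1}$$

Bai, Chen, Tang and Zhang [6] combined (1.1) with the nonmonotone rule of Zhang and Hager [7, 8]. They proved that the accumulation points of the resulting method, called MNMG, are Pareto critical. They compared it numerically with its monotone and its memoryless versions, and asked for its convergence rate.

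The reason given in [6] for relaxing monotonicity goes back to Grippo, Lampariello and Lucidi [9]: insisting on descent can force short steps in a narrow curved valley. This raises a precise question. How fast can a line search method cross such a valley, and how much of the speed can come from memory and how much from nonmonotonicity?

General complexity theory does not answer this question. If $\kappa$ is the curvature across the valley, the estimate of [10] gives $O(\kappa)$ steepest descent iterations from a point on the valley floor. The accelerated and lower bounds of [11, 12] concern general smooth classes and do not use the valley structure.

For one objective, the idea of alternating short relaxation steps with long extrapolations is old. It underlies the ravine method [13], projective integration [14] and predictor–corrector continuation [15], and we use it too. Kelner et al. [16] obtained polylogarithmic dependence on the global condition number for sums of well-conditioned strongly convex functions acting on orthogonal subspaces, that is, for flat valleys. Davis, Drusvyatskiy and Jiang [17] exploited a curved ravine near a minimizer with fourth-order growth. In both works the long steps are not subject to a descent test. In the opposite direction, Jarre [18] showed that piecewise linear descent paths for a particular polynomial need a number of segments exponential in the dimension.

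We consider objectives $f_i=g_i+\kappa H_i(c(x))$, where $c$ is a submersion and each $H_i$ is strongly convex with minimum at $0$. The decomposition is not available to the method. For a fixed tolerance, and under the uniform bounds of Assumptions 2.1 and 2.2, we prove three results.

1. **Memory makes monotone descent fast.** If $c$ is analytic, a monotone method of the form (1.1), with signed memory coefficients, stops after $O(\log^7\kappa)$ iterations. If $c$ is of class $C^r$ and the Zhang–Hager parameter is $\delta$, it stops after $O(\Psi\log^8\kappa)$ iterations, where
$$\Psi:=\kappa^{1/(2r)}+\big((1-\delta)\kappa\big)^{1/(2r-1)}.\tag{1.2}$$
The constants depend on neither the dimension nor the number of objectives (Theorem 4.1).
2. **Nonmonotonicity adds little.** In high dimension, $\Omega(\Psi)$ iterations are necessary for every method with Zhang–Hager sufficient decrease whose steps are generated by the gradients and Hessians at its iterates. This covers MNMG. The first term of (1.2) is necessary as soon as such a method stays in the initial level set (Theorem 5.1).
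3. **Stepsizes cannot replace memory.** On a flat valley with $O(\kappa^{1/7})$ convex objectives, steepest descent needs $\Omega(\kappa^{1/7})$ iterations under every stepsize rule that stays in the initial level set (Theorem 5.2).

Thus memory can give an exponential speed-up, whereas a fixed $\delta<1$ does not change the optimal exponent.

The main difficulty in the upper bound is that $v$ need not be Lipschitz [19], so there is no smooth trajectory to extrapolate. We treat the stored iterates as noisy samples of the valley floor and let the extrapolation degree grow with the step length. The lower bounds use the zero-chain technique of [20, 21].

Section 2 fixes the setting and collects auxiliary facts. The method is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\langle m\rangle=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)^\top$, and $\preceq$ denotes the componentwise order. Unmarked norms are Euclidean norms or the induced operator norms. For a continuously differentiable map $f$, consider

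$$\min_{x\in\mathbb R^n}f(x)=(f_1(x),\dots,f_m(x))^\top,$$

and put

$$\phi(x,d)=\max_{i\in\langle m\rangle}\langle\nabla f_i(x),d\rangle,\qquad v(x)=\arg\min_d\ \phi(x,d)+\tfrac12\|d\|^2 .$$

**Proposition 2.1.** [1] *The vector $-v(x)$ is the element of least norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$, and $\phi(x,v(x))=-\|v(x)\|^2$. The point $x$ is Pareto critical if and only if $v(x)=0$.*

Given a starting point $x^0$ and $\varepsilon>0$, we seek a point with $\|v(x)\|\le\varepsilon$. Let $\kappa\ge2$ and $B\ge1$, and set

$$\mathcal L=\{x:f(x)\preceq f(x^0)\},\qquad \mathcal U=\{x:\operatorname{dist}(x,\mathcal L)<1/B\}.$$

**Assumption 2.1.** On $\mathcal U$ we have $f_i=g_i+\kappa H_i\circ c$ for $i\in\langle m\rangle$, where $g_i:\mathcal U\to\mathbb R$, $H_i:\mathbb R^p\to\mathbb R$ and $c:\mathcal U\to\mathbb R^p$ are of class $C^2$, and:

(i) $|g_i|$, $\|\nabla g_i\|$ and $\|\nabla^2g_i\|$ are at most $B$;

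(ii) $H_i(0)=0$, $\nabla H_i(0)=0$, and the eigenvalues of $\nabla^2H_i$ lie in $[1/B,B]$;

(iii) with $J=Dc$, the norms $\|c\|$, $\|J\|$ and $\|D^2c\|$ are at most $B$, and $\|J(x)^\top y\|\ge\|y\|/B$ for all $x\in\mathcal U$ and $y\in\mathbb R^p$.

The manifold $\{c=0\}$ is the valley floor. Its smoothness is measured by $r\in\{2,3,\dots\}\cup\{\infty\}$, where **$r=\infty$ stands for analytic**.

**Assumption 2.2.** If $r<\infty$, then $c\in C^r(\mathcal U)$ and $\|D^jc\|\le B$ for $j\le r$. If $r=\infty$, then for every $z\in\mathcal L$ the map $c$ extends holomorphically to the complex ball $\|w-z\|<1/B$, with norm at most $B$.

We use the convention $t^\infty=0$ for $0\le t<1$. With $L:=3B^4\kappa$, Assumption 2.1 gives

$$\|\nabla f_i\|\le2B^3\kappa<L/B,\qquad\|\nabla^2f_i\|\le L\qquad\text{on }\mathcal U.\tag{2.1}$$

For $\delta\in[0,1]$, the Zhang–Hager reference values are defined by $q_0=1$, $C^0=f(x^0)$ and

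$$q_{k+1}=\delta q_k+1,\qquad C^{k+1}=\Big(1-\frac1{q_{k+1}}\Big)C^k+\frac1{q_{k+1}}f(x^{k+1}).\tag{2.2}$$

The choice $\delta=0$ gives the monotone rule $C^k=f(x^k)$. A sequence has *sufficient decrease* with constant $\zeta\in(0,\frac12]$ if

$$f(x^{k+1})\preceq C^k-\frac\zeta\kappa\|v(x^k)\|^2\,\mathbf 1\qquad\text{for all }k.\tag{2.3}$$

This asks for a fixed fraction of the decrease guaranteed by a steepest descent step of size $1/L$.

**Proposition 2.2.** *We have $1-\delta\le1/q_k\le1-\delta+1/(k+1)$. If $f(x^{k+1})\preceq C^k$, then $f(x^{k+1})\preceq C^{k+1}\preceq C^k$.*

*Proof.* Since $q_k=1+\delta+\dots+\delta^k$, we have $1/q_k=1-\delta+\delta^{k+1}/q_k$ and $q_k\ge(k+1)\delta^{k+1}$. The second claim follows from (2.2). □

For a vector-valued function $F$ of one complex variable, put $\|F\|_R=\max_{|s|\le R}\|F(s)\|$. The following estimates are classical in nature.

**Proposition 2.3.** *Let $\Lambda\ge8$, $0<\tau\le R/\Lambda$ and $N+1\le\Lambda$. Let $\mathcal I$ denote interpolation by polynomials of degree at most $N$ at the nodes $s_l=\tau+(l+1)h$, $0\le l\le N$, where $h=\tau/(N+1)$.*

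(i) *If the data $\xi_l$ have norm at most $1$, then $\|\mathcal I\xi\|_R\le(12R/\tau)^N$, and $\|\mathcal I\xi(s)\|\le18^N$ for $s\in[2\tau,4\tau]$.*

(ii) *If $F$ is holomorphic near the disc $|s|\le R$, then $\|\mathcal IF\|_R\le60\Lambda\|F\|_R$, and*
$$\|F(s)-\mathcal IF(s)\|\le2(6\tau/R)^{N+1}\|F\|_R\qquad\text{for }s\in[2\tau,4\tau].$$

*Proof.* (i) If $|s-s_l|\le D$ for all $l$, the Lagrange formula gives
$$\|\mathcal I\xi(s)\|\le\sum_{l=0}^N\frac{(D/h)^N}{l!\,(N-l)!}=\Big(\frac{2D}\tau\Big)^N\frac{(N+1)^N}{N!}\le\Big(\frac{6D}\tau\Big)^N.$$
Take $D=2R$ and $D=3\tau$.

(ii) The Cauchy formula for divided differences gives $\|F[s_0,\dots,s_j]\|\le R(R-2\tau)^{-j-1}\|F\|_R$. On the disc, each of the $N+1$ terms in the Newton form of $\mathcal IF$ is therefore at most $\big(\frac{\Lambda+2}{\Lambda-2}\big)^\Lambda\|F\|_R\le60\|F\|_R$. For $s\in[2\tau,4\tau]$, the remainder $F[s_0,\dots,s_N,s]\prod_l(s-s_l)$ has norm at most $R(R/2)^{-N-2}(3\tau)^{N+1}\|F\|_R$. □

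## 3. MULTIOBJECTIVE EXTRAPOLATED MEMORY GRADIENT METHOD

The method uses two kinds of steps. A *short step* is $x^{k+1}=x^k+v(x^k)/L$. A *long step* moves to a point of a polynomial curve through stored iterates. Set

$$\Lambda=\lceil\ln L\rceil,\qquad T=\lceil24B^9\Lambda\rceil,\qquad R=\Lambda^{-3},\qquad\tau_j=2^j\Lambda^4/L .$$

For each $j\ge0$ with $\tau_j\le\Lambda^{-4}$, let $N_j$ be the largest integer $N\le r-1$ such that

$$(12R/\tau_j)^N\le R^2L.\tag{3.1}$$

If such an index $j$ exists, then $\Lambda^8\le L\le\exp\Lambda$. This forces $\Lambda\ge12$, so $N=1$ satisfies (3.1). Since $12R/\tau_j\ge12\Lambda$, we get

$$1\le N_0\le N_1\le\cdots,\qquad N_j\le\Lambda/\ln(12\Lambda)\le\Lambda-1,\qquad j\le2\Lambda.\tag{3.2}$$

Put $h_j=\tau_j/(N_j+1)$ and $s_{jl}=\tau_j+(l+1)h_j$ for $0\le l\le N_j$.

**Algorithm 3.1.** [Multiobjective Extrapolated Memory Gradient Method (MEMG)]

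*Choose $\sigma\in(0,\frac12]$ and $\delta\in[0,1]$. At every iterate, compute $v(x^k)$ and STOP if $\|v(x^k)\|\le\varepsilon$. After every step, apply (2.2) and increase $k$ by one.*

**Step 1.** *Take $T$ short steps from $x^0$.*

**Step 2.** *(New cycle.) From the current iterate $x$, take $\Lambda^3$ short steps and call the result $z$. Set $u=(z-x)/\|z-x\|$, $P_0(s)=z+(s-\tau_0)u$ and $j=0$.*

**Step 3.** *If $\tau_j>\Lambda^{-4}$, go to Step 2.*

**Step 4.** *(Pass $j$.) For $l=0,\dots,N_j$, put $d=P_j(s_{jl})-x^k$ and test*
$$\phi(x^k,d)\le-\|v(x^k)\|^2/L,\qquad f(x^k+d)\preceq C^k+\sigma\phi(x^k,d)\mathbf 1.\tag{3.3}$$
*If (3.3) fails, reject $d$ and go to Step 2. Otherwise set $x^{k+1}=x^k+d$, take $T$ short steps, and store the result as $y_{jl}$.*

**Step 5.** *Let $P_{j+1}$ be the polynomial of degree at most $N_j$ with $P_{j+1}(s_{jl})=y_{jl}$ for all $l$. Increase $j$ by one and go to Step 3.*

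**Remark 3.1.** Each $P_j(s)$ is an affine combination of earlier iterates of the current cycle, so a long step is a linear combination of earlier steps. Hence MEMG has the form (1.1). Unlike in [5, 6], the memory coefficients have both signs, and $\gamma_k=0$ on long steps. The memory occupies $O(\min\{r,\Lambda\})$ vectors. An iteration costs one evaluation of $f$ and of its Jacobian, and each cycle has at most one rejected trial.

**Proposition 3.1.** *Let Assumption 2.1 hold.*

(i) *A short step from $x\in\mathcal L$ runs inside $\mathcal U$ and lowers every $f_i$ by at least $\|v(x)\|^2/(2L)$.*

(ii) *Every step of MEMG satisfies (3.3). In particular, the iterates lie in $\mathcal L$, and (2.3) holds with $\zeta=\sigma/(3B^4)$.*

(iii) *MEMG stops after a number of iterations that is bounded in terms of $B$, $\varepsilon$, $\sigma$ and any upper bound for $\kappa$.*

*Proof.* By (2.1), a short step has length less than $1/B$. The descent lemma and Proposition 2.1 give (i). In particular $z\ne x$ in Step 2. Part (ii) follows by induction from (i), $\sigma\le\frac12$ and Proposition 2.2.

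Before termination, $C_1^k-C_1^{k+1}\ge\sigma\varepsilon^2/(L(k+2))$, while $-B\le C_1^k\le B+\kappa B^3/2$. The divergence of the harmonic series gives (iii). □

## 4. COMPLEXITY ANALYSIS

Assumptions 2.1 and 2.2 hold throughout this section. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $B$, $\varepsilon$, $\sigma$ and $r$. By Proposition 3.1(iii), it suffices to prove Theorem 4.1 for $\kappa$ above a threshold depending on the same quantities. We assume this in Propositions 4.1–4.4.

Put $\eta=\Lambda/L$, $g=(g_1,\dots,g_m)^\top$ and $J^+=J^\top(JJ^\top)^{-1}$. Let $S(x)$ be the result of $T$ short steps from $x$. We first show that $S$ acts like a Gauss–Newton step for the unknown equation $c=0$.

**Proposition 4.1.** *Let $x\in\mathcal L$ and $E=\|c(x)\|$. Every point $y$ obtained from $x$ by at least $T$ short steps satisfies*
$$\|c(y)\|\lesssim1/\kappa,\qquad\|v(y)\|\lesssim1.\tag{4.1}$$
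*Moreover,*
$$\|S(x)-x\|\lesssim E+\eta,\qquad S(x)=x-J(x)^+c(x)+O(E^2+\eta).\tag{4.2}$$

*Proof.* Let $x_t$ be the point after $t$ short steps, and write $v_t$, $c_t$, $J_t$ for the values there. By Proposition 2.1, $v_t=-a_t-\kappa J_t^\top w_t$, where $\|a_t\|\le B$ and $w_t$ is a convex combination of the vectors $\nabla H_i(c_t)$. We have $\|w_t\|\le B\|c_t\|$ and $\langle w_t,c_t\rangle\ge\|c_t\|^2/B$. Hence
$$\kappa\|c_t\|/B^2-B\le\|v_t\|\le B+\kappa B^2\|c_t\|.$$

Put $U_t=\kappa H_1(c_t)$, so that $\kappa\|c_t\|^2/(2B)\le U_t\le\kappa B\|c_t\|^2/2$. Then $\|v_t\|^2\ge\kappa U_t/B^5-B^2$. Proposition 3.1(i) gives
$$U_{t+1}\le U_t-\frac{\|v_t\|^2}{2L}+\frac{B\|v_t\|}L\le U_t-\frac{\|v_t\|^2}{4L}+\frac{B^2}L\le\Big(1-\frac1{12B^9}\Big)U_t+\frac{2B^2}L.$$
It follows that $\|c_t\|\lesssim E\exp(-t/(24B^9))+1/\kappa$, which proves (4.1).

Summation gives $\sum_{t<T}\|c_t\|\lesssim E+\eta$. So the polygon from $x$ to $S(x)$ has length $O(E+\eta)$, and $J=J(x)+O(E+\eta)$ along it. Summing the formula for $v_t$ shows that $S(x)-x$ lies within $O(E^2+\eta)$ of the range of $J(x)^\top$. Integrating $J$ along the polygon gives
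$$J(x)(S(x)-x)=c(S(x))-c(x)+O(E^2+\eta)=-c(x)+O(E^2+\eta).$$
These two facts yield (4.2). □

Estimate (4.1) applies to all iterates of Step 2 and to all stored points. The direction $v$ need not be nearly tangent to the floor at these points, but its average is.

**Proposition 4.2.** *In every completed Step 2, we have $g(z)\preceq g(x)$, $\|J(z)u\|\lesssim\Lambda^{-3}$, and $\langle\nabla g_i(z),u\rangle\le-\varepsilon/3$ for all $i$.*

*Proof.* Let $D$ be the total length of the $\Lambda^3$ steps. By the stopping rule and (4.1), $\varepsilon\Lambda^3/L\le D\lesssim\Lambda^3/L$. These steps lower $f_i$ by at least $\varepsilon D/2$, and $\kappa H_i(c(x))\lesssim1/\kappa\lesssim D\Lambda^{-3}$. Hence
$$g_i(z)-g_i(x)\le-\varepsilon D/2+O(D\Lambda^{-3})\le0.$$
Taylor's formula now gives $\langle\nabla g_i(z),z-x\rangle\le-\varepsilon D/3$. Thus $\varepsilon D/(3B)\le\|z-x\|\le D$, and the last claim follows. Finally,
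$$\|J(z)(z-x)\|\le\|c(z)\|+\|c(x)\|+BD^2\lesssim1/\kappa .$$
Division by $\|z-x\|\gtrsim\Lambda^3/\kappa$ completes the proof. □

Fix a cycle with base point $z$. We introduce a holomorphic model of the floor, which is used only in the analysis. For $r<\infty$, let $\hat c$ be the Taylor polynomial of $c-c(z)$ at $z$ of degree $r-1$. For $r=\infty$, let $\hat c$ be the holomorphic extension of $c-c(z)$. In both cases $\hat c=O(1)$ on the complex ball of radius $1/B$ about $z$. For real $x$ in this ball,

$$\|c(x)-\hat c(x)\|\lesssim\frac1\kappa+\|x-z\|^r,\qquad\|J(x)-D\hat c(x)\|\lesssim\|x-z\|^{r-1}.\tag{4.3}$$

By the Cauchy estimates and a Neumann series, the map
$$G=D\hat c^\top(D\hat c\,D\hat c^\top)^{-1}\hat c$$
is holomorphic and $O(1)$ on a complex ball of radius $\gtrsim1$ about $z$. Here the transpose is taken without conjugation. We have $G(z)=0$, and $DG(z)$ is the orthogonal projector $\Pi=J(z)^+J(z)$. Therefore, for complex $w$ and real $x$ in this ball,

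$$\|G(w)-\Pi(w-z)\|\lesssim\|w-z\|^2,\qquad\|G(x)-J(x)^+c(x)\|\lesssim\frac1\kappa+\|x-z\|^r.\tag{4.4}$$

The next result is the core of the analysis. It shows that repeated extrapolation remains stable as the degree grows.

**Proposition 4.3.** *Suppose that pass $j$ is started, and let $E_j=\max\{\|c(P_j(s))\|:\tau_j\le s\le2\tau_j\}$. Then*

(a) $\|P_j(s)-z-su\|_R\lesssim R/\Lambda$;

(b) $\|P_j(\tau_j)-z\|\le3\tau_j$;

(c) $\kappa E_j^2\lesssim\tau_j/\Lambda^2+\kappa R^2(\tau_j/R)^{2r}$;

(d) $E_j+\eta\lesssim h_j/\Lambda$.

*Proof.* We first note that (c) implies (d). Since $\tau_j\ge\Lambda^4/L$ and $\tau_j/R\le1/\Lambda$, part (c) gives
$$E_j+\eta\lesssim\tau_j\Lambda^{-3}+\tau_j\Lambda^{1-r},$$
and $\tau_j\le\min\{\Lambda,r\}\,h_j$.

For large $\kappa$, parts (a) and (b) and the Cauchy estimate imply
$$\|P_j-z\|_R\le2R,\qquad\|P_j'(s)\|\le2,\quad\|P_j(s)-z\|\le5\tau_j\quad\text{for }s\in[\tau_j,2\tau_j].\tag{4.5}$$
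We argue by induction on $j$. The derivation of (c) will use only (4.5) and bounds with absolute constants from the preceding pass, so the hidden constants do not grow with $j$.

For $j=0$, parts (a) and (b) are clear. By (4.1) and Proposition 4.2, $E_0\lesssim1/\kappa+\tau_0\Lambda^{-3}+\tau_0^2\lesssim\Lambda/L$, which gives (c).

Assume the claims up to $j$, and suppose that pass $j+1$ is started. Write $\tau=\tau_j$ and $N=N_j$, and let $\mathcal I$ be interpolation at the nodes $s_{jl}$.

*Part (a).* By (4.2), (4.4), (4.5) and (c),
$$y_{jl}=P_j(s_{jl})-G(P_j(s_{jl}))+\xi_l,\qquad\|\xi_l\|\lesssim E_j^2+\eta+\tau^r\lesssim\eta+R^2(\tau/R)^r.$$
Proposition 2.3(i), the degree rule (3.1) and $N\le r-1$ give $\|\mathcal I\xi\|_R\lesssim\Lambda R^2$.

By (4.4), $G\circ P_j=\Pi(P_j-z)+F$ with $\|F\|_R\lesssim R^2$. Hence $\|\mathcal IF\|_R\lesssim\Lambda R^2$ by Proposition 2.3(ii). Since $\deg P_j\le N$, the operator $\mathcal I$ reproduces $P_j$. Thus, in the norm $\|\cdot\|_R$,
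$$P_{j+1}-z=(I-\Pi)(P_j-z)+O(\Lambda R^2).$$
The same relation holds for the earlier passes. As $I-\Pi$ is an orthogonal projector, the errors only add up, and (3.2) gives
$$P_{j+1}-z=(I-\Pi)(P_0-z)+O(\Lambda^2R^2).$$
Now (a) follows from $\Lambda^2R^2=R/\Lambda$, $\tau_0\le R/\Lambda$ and $\|\Pi u\|\lesssim\Lambda^{-3}$.

*Part (b).* By (4.2) and (d), $\|y_{jl}-P_j(s_{jl})\|\le\tau$. So $\|y_{jl}-z\|\le6\tau=3\tau_{j+1}$ by (4.5). It remains to note that $P_{j+1}(\tau_{j+1})=y_{jN}$.

*Part (c).* We now have (4.5) for $j+1$, so $\|\hat c\circ P_{j+1}\|_R\lesssim R$. At the nodes, this function takes the values $\hat c(y_{jl})=O(1/\kappa+\tau^r)$, by (4.1) and (4.3). Proposition 2.3 and (4.3) give
$$E_{j+1}\lesssim18^N/\kappa+R(\tau/R)^r+R(6\tau/R)^{N+1}.\tag{4.6}$$

If $\tau\le L^{-2/3}$, then $N=1$ by (3.1). Thus $E_{j+1}\lesssim1/\kappa$, and (c) follows.

Let $\tau>L^{-2/3}$. If $N=r-1$, the last term of (4.6) is $O(R(\tau/R)^r)$. Otherwise $N+1$ violates (3.1), and that term is at most $72^{N+1}/(RL)$. By (3.2), $72^N=L^{o(1)}$. In both cases,
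$$E_{j+1}\lesssim L^{-9/10}+R(\tau/R)^r.$$
Since $\kappa L^{-9/5}\le L^{-4/5}\lesssim\tau/\Lambda^2$, this proves (c). □

Define the slack $Z(k)=\min_i\,(C_i^k-g_i(x^k))$. It is nonnegative because $g(x^k)\preceq f(x^k)\preceq C^k$.

**Proposition 4.4.** *Consider a trial made from $x^k$ in pass $j$.*

(i) *If it is accepted, then the resulting stored point satisfies $g(y_{jl})\preceq g(x^k)-\frac14\varepsilon h_j\mathbf 1$.*

(ii) *If it is rejected, then $r<\infty$, $j\ge1$, and $\tau_j+Z(k)\lesssim\kappa(\tau_j/R)^{2r}$.*

*Proof.* Write $h=h_j$ and $y=x^k$. Then $y=P_j(s_{jl}-h)$ if $l=0$, and $y=S(P_j(s_{jl}-h))$ otherwise. By Proposition 4.3(a) and the Cauchy estimate, $P_j'=u+O(1/\Lambda)$ on $[\tau_j,2\tau_j]$. Together with (4.2) and Proposition 4.3(d), this gives
$$d=h\big(u+O(1/\Lambda)\big),\qquad\|y-z\|\le6\tau_j .$$

Put $\beta_i=-\langle\nabla g_i(z),u\rangle$ and $\beta=\min_i\beta_i\ge\varepsilon/3$. We have $\|J(y)d\|\lesssim h/\Lambda$ by Proposition 4.2, and $\kappa\|\nabla H_i(c(y))\|\lesssim1$ by (4.1). Therefore
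$$g_i(y+d)-g_i(y)=-h\beta_i+O(h/\Lambda),\qquad\phi(y,d)=-h\beta+O(h/\Lambda).\tag{4.7}$$
After acceptance, the $T$ short steps change $g_i$ by $O(E_j+\eta)=O(h/\Lambda)$. This proves (i).

Since $h\ge\Lambda^3/L$ and $\|v(y)\|\lesssim1$, the first inequality in (3.3) always holds. By (4.7), Proposition 4.3(c) and $\sigma\le\frac12$,
$$f_i(y+d)-\sigma\phi(y,d)\le g_i(y)-\varepsilon h/7+O\big(\kappa(\tau_j/R)^{2r}\big).$$
A rejection thus implies $\varepsilon h/7+Z(k)\lesssim\kappa(\tau_j/R)^{2r}$. This is impossible for $r=\infty$. For $r<\infty$ it gives the stated bound, because $\tau_j\le rh$. That bound fails for $\tau_0=\Lambda^4/L$ when $\kappa$ is large, so $j\ge1$. □

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta\in[0,1]$. Then MEMG finds a point $x$ with $\|v(x)\|\le\varepsilon$ and $f(x)\preceq f(x^0)$ within*

(i) *$O(\log^7\kappa)$ iterations if $r=\infty$;*

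(ii) *$O\Big(\big[\kappa^{1/(2r)}+((1-\delta)\kappa)^{1/(2r-1)}\big]\log^8\kappa\Big)$ iterations if $r<\infty$.*

*The constants depend only on $B$, $\varepsilon$, $\sigma$ and $r$. For $\delta=0$, every iteration decreases every objective.*

*Proof.* The last sentence follows from Proposition 3.1(ii). By (3.2), each cycle has at most $T_1$ iterations, where $\Lambda^3\le T_1\lesssim\Lambda^3$. Let the $\nu$th completed cycle end at iteration $k_\nu$, with $k_0=T$, and put
$$D_\nu=\min_i\big(g_i(x^{k_{\nu-1}})-g_i(x^{k_\nu})\big).$$
Then $\sum_\nu D_\nu\le2B$. By Propositions 4.2 and 4.4, we have $D_\nu\ge\varepsilon\tau_j/4$ whenever pass $j$ is completed in cycle $\nu$. A cycle without rejection completes a pass with $\tau_j>\Lambda^{-4}/2$, so it has $D_\nu\gtrsim\Lambda^{-4}$.

(i) No trial is rejected, so there are $O(\Lambda^4)$ cycles and $O(\Lambda^7)$ iterations.

(ii) A rejection in pass $j$ comes after the completion of pass $j-1$. Hence Proposition 4.4(ii) gives, for every completed cycle, $D_\nu\ge\varepsilon\tau_0/4\ge1/L$ and
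$$D_\nu\gtrsim\min\Big\{\Lambda^{-4},\ (R^{2r}/\kappa)^{1/(2r-1)}+R\,(Z(k_\nu)/\kappa)^{1/(2r)}\Big\}.\tag{4.8}$$

Suppose that at least $2K$ cycles are completed, where $K\ge1$. Note that $K\le BL$. With $\vartheta=1-\delta+1/K$, we claim that
$$K\lesssim\Lambda^4\qquad\text{or}\qquad K^{2r-1}\lesssim\kappa R^{-2r}\Lambda^3\vartheta.\tag{4.9}$$
Let $W=\lfloor1/(4T_1\vartheta)\rfloor$. If $W=0$, then $\Lambda^3\vartheta\gtrsim1$, and (4.9) follows by summing (4.8) without the slack term.

Let $W\ge1$. For $0\le t<\lfloor K/W\rfloor$, let block $t$ consist of the cycles $K+tW+1,\dots,K+(t+1)W$, and let $A_t$ be the sum of their $D_\nu$. Observe that $K/W\ge4\Lambda^3$.

The vector $f$ decreases along short steps, and $f\succeq g$. Moreover, $g$ decreases along the sequence formed by $x^{k_0}$, the base points and the stored points. Hence
$$f(x^k)\succeq g(x^{k_\mu})\qquad\text{whenever }k\le k_\mu.\tag{4.10}$$

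Let $\nu$ belong to block $t+1$, and put $\mu=K+tW$. Then $k_\nu-k_\mu\le2WT_1\le1/(2\vartheta)$, and $1/q_k\le\vartheta$ for $k>k_\mu$ by Proposition 2.2. In the average $C^{k_\nu}$, the iterates with $k\le k_\mu$ therefore carry the weight
$$\prod_{k_\mu<k\le k_\nu}(1-1/q_k)\ge\tfrac12 .$$
Applying (4.10) to $\mu$ and to $\nu$, we obtain $Z(k_\nu)\ge A_t/2$. Now (4.8) gives
$$A_{t+1}\ge bW\min\big\{\Lambda^{-4},\,R(A_t/\kappa)^{1/(2r)}\big\}$$
for a constant $b\in(0,1]$. Define
$$A_*=\min\Big\{bW\Lambda^{-4},\ \big((bWR)^{2r}/\kappa\big)^{1/(2r-1)}\Big\},\qquad a_t=\min\{1,A_t/A_*\}.$$
Then $a_{t+1}\ge a_t^{1/(2r)}$ and $a_0\ge L^{-3}$, so $a_t\ge\frac12$ for $t\ge\Lambda$. There are at least $K/(2W)$ such blocks. Hence $KA_*/W\lesssim1$. Since $1/W\lesssim\Lambda^3\vartheta$, this proves (4.9).

The second alternative in (4.9) implies $K^{2r-1}\lesssim(1-\delta)\kappa\Lambda^{6r+3}$ or $K^{2r}\lesssim\kappa\Lambda^{6r+3}$. As $(6r+3)/(2r-1)\le5$, we have $K\lesssim\Lambda^5\Psi$ in all cases. Multiplication by $T_1$ completes the proof. □

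**Example 4.1.** Consider the Rosenbrock objectives $f_i(x)=(x_1-a_i)^2+\kappa b_i(x_2-x_1^2)^2$ with $b_i>0$, and let $x^0$ lie on the parabola $x_2=x_1^2$. The level set is bounded uniformly in $\kappa$, and $c(x)=x_2-x_1^2$ is a polynomial with $\|\nabla c\|\ge1$. The assumptions hold with $r=\infty$ and with $B$ independent of $\kappa$. Thus $O(\log^7\kappa)$ monotone first-order steps suffice in the classical curved valley.

**Example 4.2.** With $H_i=\frac12\|\cdot\|^2$, the map $f$ is the quadratic penalty function for minimizing $g$ subject to $c=0$. Under Assumption 2.1, the output of MEMG satisfies $\|\sum_i\lambda_i\nabla g_i(x)+J(x)^\top w\|\le\varepsilon$ for some convex weights $\lambda_i$ and $w=\kappa c(x)$. Hence $\|c(x)\|\le B(B+\varepsilon)/\kappa$. For analytic constraints and fixed $B$ and $\varepsilon$, the cost is polylogarithmic in the reciprocal of the feasibility tolerance.

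## 5. LOWER BOUNDS

**Definition 5.1.** Let $V_k$ be the smallest linear subspace that contains $\nabla f_i(x^l)$ and is invariant under $\nabla^2f_i(x^l)$ for all $i\in\langle m\rangle$ and $l\le k$. The sequence $\{x^k\}$ is *derivative-generated* if $x^{k+1}-x^0\in V_k$ for all $k$.

Steepest descent, conjugate gradient, memory gradient and damped Newton methods produce such sequences. The coefficients are unrestricted, so any number of function values or directional derivatives at trial points may be used to choose them. Gradients at rejected points are not admitted as search directions.

Fix a convex $C^\infty$ function $\bar g$ with $\bar g(t)=-t$ for $t\le1$, $\bar g$ constant for $t\ge2$, and $\bar g''\le2$. Then $-1\le\bar g'\le0$ and $\bar g(t)\ge-\min\{t,2\}$. Both constructions below start at $x^0=0$.

**Theorem 5.1.** *For every finite $r\ge2$ there is $a>0$ with the following property. For all $m,K\ge1$ and $\kappa\ge2$, there is a problem in dimension $2K+1$, satisfying Assumptions 2.1 and 2.2 with $B=14$, on which a derivative-generated sequence has $\|v(x^k)\|>\frac12$ for all $k\le K$ in each of these cases:*

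(i) *the sequence stays in $\mathcal L$, and $K\le a\kappa^{1/(2r)}$;*

(ii) *the sequence satisfies (2.3), and $K\le a(\zeta(1-\delta)\kappa)^{1/(2r-1)}$.*

*Proof.* Let $\psi$ be a $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $a_0=1/\max_{1\le i\le r}\|\psi^{(i)}\|_\infty\le1$ and $a=a_0^2/8$. For $x=(t,y)\in\mathbb R\times\mathbb R^{2K}$, define
$$\Gamma_j(t)=a_0K^{-r}\psi(Kt-j+1),\qquad c(x)=y-\Gamma(t),\qquad f_i(x)=\bar g(t)+\frac\kappa2\|c(x)\|^2 .$$
All objectives coincide, so we treat $f$ and $C^k$ as scalars.

At each $t$, at most one $\Gamma_j$ has nonzero derivatives. Hence $\|\Gamma^{(i)}\|\le1$ for $1\le i\le r$. On $\mathcal L$ we have $t\ge0$ and $\|c\|\le2$, and the assumptions follow. For $t\le1$, the identity $\langle\nabla f(x),(1,\Gamma'(t))\rangle=-1$ gives $\|v(x)\|\ge1/\sqrt2$. It therefore suffices to show that $t_k\le1$ for $k\le K$.

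Let $Y_j=\{(t,y):y_l=0\text{ for }l>j\}$. If $x\in Y_j$ and $t\le j/K$, then $Y_j$ contains $\nabla f(x)$ and is invariant under $\nabla^2f(x)$. With $j_k=\max_{l\le k}\lceil Kt_l\rceil$, induction gives $x^{k+1}\in Y_{j_k}$. We shall prove that $j_{k+1}\le j_k+1$ for $k<K$, which implies $t_k\le1$ for $k\le K$.

Put $w=\kappa a_0^2K^{-2r}/2$ and $\theta=2\zeta(1-\delta)\le1$. Then $w\ge4$ in case (i), and $w\ge5/(\theta K)$ in case (ii).

Suppose that $j_k<K$ and $j_{k+1}>j_k+1$. Then $i:=\lfloor K\min\{t_{k+1},2\}\rfloor-j_k\ge1$. In the coordinates $j_k<l\le j_k+i$, we have $y^{k+1}_l=0$ and $\Gamma_l(t_{k+1})=a_0K^{-r}$. Consequently
$$f(x^{k+1})+\frac{j_k}K\ge iw-\frac{i+1}K\ge w-\frac2K.\tag{5.1}$$

In case (i), the left side of (5.1) is at most $1$ and the right side is at least $2$. This contradiction proves (i).

In case (ii), put $s_k=C^k+j_k/K$. If $s_k\le2/(\theta K)$, then (5.1) contradicts $f(x^{k+1})\le C^k$, so $j_{k+1}\le j_k+1$. We prove the bound $s_k\le2/(\theta K)$ by induction, starting from $s_0=0$. Assume it up to $k<K$. If $j_{k+1}=j_k$, then $s_{k+1}\le s_k$. If $j_{k+1}=1$, then $s_{k+1}\le1/K$.

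In the remaining case, let $l\le k$ be the last index with $j_l=j_{l-1}+1$. Then $j_{k+1}=j_{l-1}+2$ and $\bar g(t_l)\le-j_{l-1}/K$. By (2.2), (2.3), Proposition 2.2 and $\|v\|\ge\kappa\|c\|$,
$$C^{l-1}-C^l\ge\theta\,(C^{l-1}-f(x^l)),\qquad C^l-C^{l+1}\ge\theta\,\frac\kappa2\|c(x^l)\|^2 .$$
Adding these gives $C^{l-1}-C^{l+1}\ge\theta(C^{l-1}-\bar g(t_l))\ge\theta s_{l-1}$. Therefore
$$s_{k+1}\le C^{l+1}+\frac{j_{l-1}+2}K\le(1-\theta)s_{l-1}+\frac2K\le\frac2{\theta K}.$$
This completes the induction. □

Case (i) covers the max-type rule of [9] with any window length. We next check that case (ii) covers MNMG. Put $G_k=\max_i\|\nabla f_i(x^k)\|$. Under the conditions of [6, Proposition 3.2], MNMG is the iteration (1.1) with $\gamma_k\ge\gamma^*>0$ and
$$\alpha_{kj}=\frac{\|v(x^k)\|^2}{\min\{N,k\}\,\omega_{kj}},\qquad\gamma_k\omega_{kj}>\phi(x^k,d^{k-j})+G_k\|d^{k-j}\|.$$
Its stepsize is the first $\rho$ among $\mu,\mu\beta,\mu\beta^2,\dots$ with $f(x^k+\rho d^k)\preceq C^k+\sigma\rho\phi(x^k,d^k)\mathbf 1$, where $\mu>0$ and $\beta,\sigma\in(0,1)$.

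**Proposition 5.1.** *Under Assumption 2.1, this method satisfies (2.3) with a constant $\zeta$ that depends only on $B$, $\sigma$, $\mu$, $\beta$ and $\gamma^*$.*

*Proof.* Write $v=v(x^k)$, $\phi=\phi(x^k,d^k)$, $X=\sum_j\alpha_{kj}\phi(x^k,d^{k-j})$ and $Y=\sum_j\alpha_{kj}\|d^{k-j}\|$. The coefficients are nonnegative, so
$$\phi\le-\gamma_k\|v\|^2+X,\qquad X\le G_kY,\qquad X+G_kY\le\gamma_k\|v\|^2 .$$
Hence $-\phi\ge\gamma_k\|v\|^2/2$ and $-\phi\ge G_kY\ge\|v\|Y$. It follows that $\|v\|\|d^k\|\le-3\phi$.

By (2.1), every $\rho\le(1-\sigma)|\phi|/(L\|d^k\|^2)$ passes the line search test. Thus
$$\sigma\rho_k|\phi|\ge\sigma\min\Big\{\frac{\mu\gamma^*}2,\ \frac{\beta(1-\sigma)}{9L}\Big\}\|v\|^2,$$
which gives (2.3). □

**Corollary 5.1.** *Fix $r<\infty$, $B\ge14$, $\varepsilon\le\frac12$ and $\zeta\le1/(6B^4)$. Consider the problems of all dimensions that satisfy Assumptions 2.1 and 2.2, and the derivative-generated methods that satisfy (2.3). As $\kappa\to\infty$, the optimal worst-case number of iterations is $\Omega(\Psi)$ and $O(\Psi\log^8\kappa)$, uniformly in $\delta\in[0,1]$.*

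*Proof.* Apply Theorem 5.1 with the larger of the two admissible values of $K$, and Theorem 4.1 with $\sigma=\frac12$. □

So the optimal exponent is $1/(2r-1)$ for every fixed $\delta<1$, as for the monotone rule. It falls to $1/(2r)$ when $1-\delta\le\kappa^{-1/(2r)}$, and no further.

Finally, we show that no choice of stepsizes within the level set can replace the memory terms in Theorem 4.1(i).

**Theorem 5.2.** *Let $K=\lfloor\kappa^{1/7}/9\rfloor\ge1$. There is a problem with $4K$ convex objectives in dimension $4K+1$, satisfying Assumptions 2.1 and 2.2 with $B=14$, $r=\infty$ and $c$ linear, that has the following property. Every sequence $x^{k+1}=x^k+\rho_kv(x^k)$ with $\rho_k\in\mathbb R$ that stays in $\mathcal L$ satisfies $\|v(x^k)\|\ge1$ for all $k\le K$.*

*Proof.* Let $p=2K$. We use the tridiagonal matrix of [20]. Define the $p\times p$ matrices
$$A=\tfrac18\operatorname{tridiag}(-1,2,-1),\qquad Q=I-A,\qquad M=Q^{-1}-I=Q^{-1}A.$$
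The eigenvalues of $A$ lie in $(0,\frac12)$, and the smallest is $\frac12\sin^2\frac\pi{2(p+1)}\ge\frac1{18K^2}$. So the eigenvalues of $M$ lie in $[\frac1{18K^2},1]$.

Let $b^*_i=(p+1-i)/(p+1)^2$. Then $\|b^*\|_1\le\frac12$, and $Ab^*$ is a multiple of the first unit vector $e_1$. For $x=(t,z,y)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$ and $\|b\|_1\le1$, put
$$g_b(x)=\bar g(t)+\langle M^{1/2}(b-b^*),z\rangle+\langle b,y\rangle,\qquad f_b(x)=g_b(x)+\frac\kappa2\|y\|^2 .$$
The objectives are the functions $f_b$ with $b=\pm e_1,\dots,\pm e_p$, and $c(x)=y$.

*The assumptions hold.* Since $f_b$ is affine in $b$, on $\mathcal L$ we have $f_b\le0$ whenever $\|b\|_1\le1$. Taking $b=b^*$ gives $\kappa\|y\|^2\le4+\|y\|$, and so
$$\|y\|\le3/\sqrt\kappa\qquad\text{on }\mathcal L.\tag{5.2}$$
Also $f_{b^*}\ge-\frac{17}8$ everywhere. The vector $b'=(4b^*-b)/3$ has $\|b'\|_1\le1$, so $f_b=4f_{b^*}-3f_{b'}\ge-\frac{17}2$ on $\mathcal L$. Hence $-13\le g_b\le0$ there. As $\|\nabla g_b\|\le3$, the assumptions hold with $B=14$.

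*Each step reveals at most one coordinate of $y$.* By Proposition 2.1,
$$v(x)=-\big(\bar g'(t),\ M^{1/2}(b-b^*),\ b+\kappa y\big),$$
where $b$ minimizes the strongly convex function
$$\Theta(b)=\tfrac12\langle M(b-b^*),b-b^*\rangle+\tfrac12\|b+\kappa y\|^2$$
over $\|b\|_1\le1$. A feasible $b$ is optimal if and only if $\langle\nabla\Theta(b),b\rangle=-\|\nabla\Theta(b)\|_\infty$. We have $\nabla\Theta(b)=\xi+\kappa y$, where $\xi=Q^{-1}(b-Ab^*)$.

Suppose that $y_i=0$ for $i>k$, where $k<K$. Let $b$ minimize $\Theta$ among the feasible vectors with $b_i=0$ for $i>k+1$. Then
$$\langle\nabla\Theta(b),b\rangle=-\max_{i\le k+1}|\partial_i\Theta(b)|.$$
For $i>k+1$ we have $(Q\xi)_i=0$, that is, $6\xi_i=-\xi_{i-1}-\xi_{i+1}$ with $\xi_{p+1}=0$. Considering the largest of these $|\xi_i|$ shows that $|\xi_i|\le|\xi_{k+1}|$. Since $\partial_i\Theta(b)=\xi_i$ for $i\ge k+1$, the maximum above equals $\|\nabla\Theta(b)\|_\infty$. So $b$ is optimal over the whole ball.

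By induction, for $k<K$ the vector $y^k$ is supported on the first $k$ coordinates, and the corresponding $b$ is supported on the first $K$ coordinates.

*Each step is short.* Optimality of $b$ gives $\langle M(b-b^*)+b+\kappa y^k,\,b^*-b\rangle\ge0$. Hence, for $k<K$,
$$\|b+\kappa y^k\|\ge\frac{\|b-b^*\|}{18K^2}\ge\frac1{18K^2}\Big(\sum_{i>K}(b_i^*)^2\Big)^{1/2}\ge\frac1{288K^{5/2}} .$$
Together with (5.2), this yields
$$|t_{k+1}-t_k|\le|\rho_k|=\frac{\|y^{k+1}-y^k\|}{\|b+\kappa y^k\|}\le\frac{1728K^{5/2}}{\sqrt\kappa}.$$
Thus $t_k\le1728K^{7/2}/\sqrt\kappa\le1$ for $k\le K$. At such points the first component of $v$ equals $1$. □

**Remark 5.1.** This obstruction comes from the multiobjective direction. For a single objective $g+\frac\kappa2\|y\|^2$ with $\|\nabla^2g\|\le B$, one gradient step of size $1/\kappa$ reduces the $y$-part of the gradient to at most $B\|\nabla f\|/\kappa$. In Theorem 5.2, the changing weights in $v$ keep it tilted against the floor for $K$ iterations. MEMG cancels the tilt by combining past steps.

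## 6. CONCLUSION

For objectives that share a regular valley, we separated the effects of the two ingredients of nonmonotone memory gradient methods. With memory, monotone descent crosses an analytic valley in a polylogarithmic number of steps, whereas steepest descent confined to the level set can need polynomially many. For $C^r$ valleys, (1.2) gives the optimal dependence on the stiffness and on the Zhang–Hager parameter, up to logarithms, within the class of Corollary 5.1.

These are worst-case results in exact arithmetic for a fixed tolerance. MEMG requires $\kappa$, $B$ and $r$, its constants and logarithmic powers have not been optimized, and we make no claim about its practical performance. It remains open whether a polynomial lower bound as in Theorem 5.2 holds with a fixed number of objectives, and whether the second term of (1.2) persists when sufficient decrease is replaced by simple decrease.

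## REFERENCES

[1] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479-494.

[2] L.R. Lucambio Pérez, L.F. Prudente, Nonlinear conjugate gradient methods for vector optimization, SIAM J. Optim. 28 (2018), 2690-2720.

[3] J. Fliege, L.M. Graña Drummond, B.F. Svaiter, Newton's method for multiobjective optimization, SIAM J. Optim. 20 (2009), 602-626.

[4] Y. Narushima, H. Yabe, Global convergence of a memory gradient method for unconstrained optimization, Comput. Optim. Appl. 35 (2006), 325-346.

[5] W. Chen, X. Yang, Y. Zhao, Memory gradient method for multiobjective optimization, Appl. Math. Comput. 443 (2023), 127791.

[6] Y. Bai, J. Chen, L. Tang, T. Zhang, Convergence of a new nonmonotone memory gradient method for unconstrained multiobjective optimization via robust approach, J. Nonlinear Var. Anal. 8 (2024), 625-639.

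[7] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004), 1043-1056.

[8] K. Mita, E.H. Fukuda, N. Yamashita, Nonmonotone line searches for unconstrained multiobjective optimization problems, J. Global Optim. 75 (2019), 63-90.

[9] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986), 707-716.

[10] J. Fliege, A.I.F. Vaz, L.N. Vicente, Complexity of gradient descent for multiobjective optimization, Optim. Methods Softw. 34 (2019), 949-959.

[11] H. Tanabe, E.H. Fukuda, N. Yamashita, An accelerated proximal gradient method for multiobjective optimization, Comput. Optim. Appl. 86 (2023), 421-455.

[12] P.R. Sampaio, Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550, 2025.

[13] I.M. Gelfand, M.L. Tsetlin, The principle of nonlocal search in automatic optimization systems, Dokl. Akad. Nauk SSSR 137 (1961), 295-298.

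[14] C.W. Gear, I.G. Kevrekidis, Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum, SIAM J. Sci. Comput. 24 (2003), 1091-1106.

[15] E.L. Allgower, K. Georg, Numerical Continuation Methods: An Introduction, Springer, Berlin, 1990.

[16] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales, arXiv:2111.03137, 2021.

[17] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791, 2024.

[18] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, Optim. Methods Softw. 28 (2013), 478-484.

[19] B.F. Svaiter, The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous, Oper. Res. Lett. 46 (2018), 430-433.

[20] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston, 2004.

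[21] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71-120.
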